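\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Online Electric Vehicle Charging with Competitive Ratio Below 2.39 for Common Departures, Loose Demands or Faster Chargers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A charging station learns the demand of a plug-in electric vehicle (PEV) only when it arrives, and every PEV has its own constant rate limit. We propose a deterministic online algorithm, LAxity-Driven aDmission at gEometric Rates (LADDER), which meets every demand on time, and we bound its quadratic energy cost in three settings. If all PEVs with any slack leave at the same time, LADDER is $1.55$-competitive for arbitrary rate limits. If each such PEV needs at most a quarter of its parking time at full rate, it is $2.325$-competitive for arbitrary arrivals and departures. On arbitrary inputs, it is $2.37$-competitive with chargers $1.6$ times as fast as those of the offline optimum, and $2.08$-competitive with chargers twice as fast. We also show that the ratio $2.39$ stated for the ORCHARD algorithm is incorrect: its ratio exceeds $8.52$. For arbitrary inputs without faster chargers, we do not obtain a ratio below $2.39$.
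\end{abstract}

\section{INTRODUCTION}
\subsection{Background and Contributions}
The cost of supplying a charging station grows quadratically with its load, so the station should spread the demands of plug-in electric vehicles (PEVs) over time. An online scheduler must do so without knowing which PEVs will come next. It has to charge ahead of need, but only as far as each PEV's rate limit permits.

Tang, Bi and Zhang \cite{tang} proposed the ORCHARD algorithm for this problem and stated that it is $2.39$-competitive. That constant comes from processor speed scaling \cite{qoa}, where a delayed job can later be run at any speed. A delayed PEV cannot catch up in this way. The best valid published ratio that we know of for PEVs is $4$ \cite{winschermann}.

In this paper, we propose the LAxity-Driven aDmission at gEometric Rates (LADDER) algorithm. It simulates stations of fixed, geometrically increasing capacities, and obtains each part of a demand from a station just large enough to admit it. Call a PEV \emph{flexible} if it does not need its full rate for its whole stay. Theorem~\ref{thm:main} gives the following guarantees.
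\begin{enumerate}
\item If the flexible PEVs share a departure time, as in overnight charging, the ratio is at most $1.55$. Arrival times, demands and rate limits are arbitrary.
\item If each flexible PEV needs at most a fraction $\theta<1$ of its stay at full rate, the ratio is at most an explicit function of $\theta$. It equals $2.325$ at $\theta=1/4$ and tends to $1.55$ as $\theta\to0$.
\item If the online chargers are $K>1$ times as fast as the offline ones, the ratio on every input is at most an explicit function of $K$. It is below $2.37$ at $K=1.6$ and tends to $1.55$ as $K\to\infty$.
\end{enumerate}
The first two results respect the original rate limits and allow an unknown, piecewise constant base load.

Theorem~\ref{thm:orchard} shows that ORCHARD with speed-up factor $q$ has ratio at least $4q^2$, even in the second and third settings. Thus the guarantee in \cite{tang} does not hold as stated. Our bounds go below its stated value in the ranges above. We fall short of doing so for arbitrary inputs with $K=1$, where we claim only that LADDER is feasible.

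\subsection{Related Work}
Yao, Demers and Shenker \cite{yds} introduced speed scaling and the Optimal Available (OA) algorithm. For quadratic cost, OA is $4$-competitive \cite{bkp}. Bansal, Chan, Katz and Pruhs \cite{qoa} obtained about $2.39$ with a sped-up version of OA, and proved a lower bound of $\mathrm{e}/2$. None of these works has individual rate limits. Winschermann \emph{et al.} \cite{winschermann} proved that OA remains $4$-competitive with such limits.

We use several ideas from real-time scheduling. Least laxity first is a classical rule, and variants for PEVs are studied in \cite{sllf,xu}. Comparing an online scheduler with a slower offline one follows Phillips \emph{et al.} \cite{phillips} and Anand, Garg and Megow \cite{agm}, and our bound on late PEVs in Lemma~\ref{lem:boost} is in the spirit of \cite{phillips}. Extending a busy interval backwards and bounding the work carried into it follows Baker \cite{baker}. Loose jobs are treated by Chen, Megow and Schewior \cite{cms}. These analyses ask how much capacity suffices to finish all jobs. We instead bound the energy rejected at every capacity, including overloaded ones, and convert this into a bound on cost. The conversion averages over shifted geometric grids, as in randomized doubling \cite{doubling}.

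Section~\ref{sec:model} describes the offline problem. Section~\ref{sec:online} presents and analyzes LADDER, and Section~\ref{sec:complexity} bounds its running time. Section~\ref{sec:orchard} examines ORCHARD, and Section~\ref{sec:conclusion} concludes.

\section{The Offline Charging Problem}\label{sec:model}
\subsection{Problem Formulation}
We use the model of \cite{tang}. There are $N$ PEVs, numbered in order of arrival. PEV $i$ has arrival time $r_i\ge0$, departure time $d_i>r_i$, rate limit $U_i$, and demand $0<D_i\le U_i(d_i-r_i)$. Its charging rate $x_i(t)$ vanishes outside $[r_i,d_i]$, and the total rate is $s=\sum_i x_i$. For constants $a\ge0$ and $b>0$, the offline problem is
\begin{subequations}\label{eq:offline}
\begin{align}
\min\quad&\int\big(as(t)+bs(t)^2\big)\dd t\\
\text{s.t.}\quad&\int x_i(t)\dd t=D_i,\quad i=1,\dots,N,\label{eq:demand}\\
&0\le x_i(t)\le U_i,\quad i=1,\dots,N.
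\end{align}
\end{subequations}
Fix an optimal solution $x_i^*$, with total rate $s^*$ and cost $\Psi^*$. We omit $\mathrm{d}t$ from time integrals, and statements about rates hold up to null sets.

PEV $i$ is \emph{rigid} if $D_i=U_i(d_i-r_i)$, and \emph{flexible} otherwise. A piecewise constant base load, counted in the cost, is a sequence of rigid PEVs. PEV $i$ is \emph{$\theta$-loose} if $D_i\le\theta U_i(d_i-r_i)$.

\subsection{Model Transformation}
We express the optimal cost through the energy drawn above each level. Write $z^+=\max\{z,0\}$, and define
\begin{equation}
S^*=\int (s^*)^2,\qquad E(\lambda)=\int (s^*-\lambda)^+ .
\end{equation}

\begin{lemma}\label{lem:offline}
The function $E$ is convex, and
\begin{equation}\label{eq:layers}
\int_0^\infty E(\lambda)\dd\lambda=\frac{S^*}{2},\qquad
\sum_i\frac{D_i^2}{d_i-r_i}\le S^*.
\end{equation}
If a schedule satisfies (\ref{eq:demand}) and $\int s^2\le cS^*$ with $c\ge1$, its cost is at most $c\Psi^*$.
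\end{lemma}

\emph{Proof:} The function $(s^*-\lambda)^+$ is convex in $\lambda$, and its integral over $\lambda\ge0$ is $(s^*)^2/2$. By the Cauchy--Schwarz inequality, $D_i^2/(d_i-r_i)\le\int(x_i^*)^2$, and we have $\sum_i(x_i^*)^2\le(s^*)^2$. Finally, the linear part of the cost equals $a\sum_iD_i$ for every schedule satisfying (\ref{eq:demand}). \hfill$\blacksquare$

\section{Online Algorithm}\label{sec:online}
\subsection{Online Model and Performance Metric}
An online algorithm learns $(d_i,D_i,U_i)$ at time $r_i$ and cannot change past rates. Simultaneous arrivals are processed one at a time.

\begin{definition}
Let $K\ge1$. An online algorithm is \emph{feasible with boost $K$} if it satisfies (\ref{eq:demand}) and $0\le x_i\le KU_i$. It is \emph{$c$-competitive} on a class of inputs if its cost is at most $c\Psi^*$ on each of them.
\end{definition}

The benchmark $\Psi^*$ always uses the limits $U_i$. Thus $K=1$ is the original problem.

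\subsection{A Station of Fixed Capacity}\label{sec:station}
The building block of LADDER is a virtual station whose total rate is at most a constant $\lambda>0$. It is offered every PEV. It admits an amount $P_i$ of the demand of PEV $i$, rejects $J_i=D_i-P_i$, and charges the PEV at a virtual rate $y_i(t)$. Let $J(\lambda)=\sum_iJ_i$.

After its admission, the \emph{latest start time} of PEV $i$ is
\begin{equation}
\sigma_i(t)=d_i-\frac1{U_i}\Big(P_i-\int_{r_i}^t y_i\Big).
\end{equation}
The PEV is \emph{pending} if $\sigma_i(t)<d_i$. For a time $e$, it is \emph{$e$-active} if $\sigma_i(t)<\min\{e,d_i\}$. Since $\sigma_i$ is nondecreasing, an $e$-active PEV has been $e$-active ever since its arrival. The energy due by time $e$ is
\begin{equation}
H(t,e)=\sum_i U_i\big(\min\{e,d_i\}-\sigma_i(t)\big)^+,
\end{equation}
where the sum is over the PEVs processed so far.

\emph{Admission:} When PEV $i$ arrives, $P_i$ is the smaller of $D_i$ and
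\begin{equation}\label{eq:admit}
\min_{e\ge r_i}\big[\lambda(e-r_i)-H(r_i,e)+U_i(d_i-e)^+\big].
\end{equation}
Here $H$ does not yet include PEV $i$. Its admission adds $(P_i-U_i(d_i-e)^+)^+$ to $H(r_i,e)$.

\emph{Service:} Pending PEVs with equal $\sigma_i$ form a group, and groups are served in increasing order of $\sigma_i$. Each member of a group receives $y_i=fU_i$, where $f\le K$ is the largest common factor that the remaining capacity allows.

Groups never split, so the order of the $\sigma_i$ among pending PEVs is never reversed. Rates change only at an arrival, a completion or a merger of groups, and there are at most $3N$ such events.

Let $y_i^e$ equal $y_i$ while PEV $i$ is $e$-active, and $0$ otherwise. Let $R_e(t)$ be the sum of $U_i$ over the $e$-active PEVs. These PEVs are served first, so
\begin{equation}\label{eq:useful}
u_e(t):=\sum_i y_i^e(t)=\min\{\lambda,KR_e(t)\}.
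\end{equation}
In particular, $u_e=\lambda$ whenever some $e$-active PEV has $y_i<KU_i$. Moreover, $u_e$ is nondecreasing in $e$, and $\partial H/\partial t=-u_e$ between arrivals.

\begin{lemma}\label{lem:station}
The station has the following properties.

(a) We have $H(t,e)\le\lambda(e-t)$ for all $e\ge t$, and $\sigma_i(t)\ge t$ for every pending PEV. Hence $P_i\ge0$, the amount $P_i$ is delivered by $d_i$, and $y_i^e$ vanishes after time $e$.

(b) If $J_i>0$, there is a time $e>r_i$ with $e\ge\sigma_i(r_i)$ such that $u_e=\lambda$ on $[r_i,e]$.

(c) For every $e\ge\sigma_i(r_i)$,
\begin{equation}\label{eq:forced}
J_i+\int y_i^e=D_i-U_i(d_i-e)^+\le\int_{r_i}^e x_i^*.
\end{equation}
\end{lemma}

\emph{Proof:} (a) Suppose that $\sigma_i(t)\ge t$ for all pending PEVs up to time $t_0$. Then $H(t,e)\le R_e(t)(e-t)$ for $t\le\min\{t_0,e\}$. If $H(t,e)-\lambda(e-t)$ were positive, we would have $R_e>\lambda$ and $u_e=\lambda$, so this difference could not be increasing. It is initially nonpositive, and admissions keep it nonpositive by (\ref{eq:admit}). Hence it is nonpositive up to $t_0$.

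Letting $e\downarrow t_0$ shows that the pending PEVs with $\sigma_i(t_0)=t_0$ have total limit at most $\lambda$. They form the first group and receive a factor $f\ge1$. Thus $\sigma_i(t)\ge t$ persists for some time after $t_0$. This inequality also holds on arrival and is preserved under limits in $t$, so it holds at all times.

(b) Let $e$ attain the minimum in (\ref{eq:admit}). The value at $e=r_i$ is at least $D_i>P_i$, so $e>r_i$. By (a), $P_i\ge U_i(d_i-e)^+$, which gives $\sigma_i(r_i)\le e$. After the admission, $H(r_i,e)=\lambda(e-r_i)$. The difference $H(t,e)-\lambda(e-t)$ is nonpositive, has derivative $\lambda-u_e\ge0$, and has no downward jumps. It therefore stays zero, and $u_e=\lambda$ until time $e$.

(c) Since $\sigma_i$ rises to $d_i$, we have $\int y_i^e=U_i(\min\{e,d_i\}-\sigma_i(r_i))$. Adding $J_i=D_i-U_i(d_i-\sigma_i(r_i))$ gives the equality. The offline schedule delivers at most $U_i(d_i-e)^+$ after time $e$, which gives the inequality. \hfill$\blacksquare$

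For each PEV with $J_i>0$, we fix one interval $[r_i,e]$ as in (b) and call it the \emph{lock} of that PEV. During this lock, the station serves only $e$-active PEVs.

\subsection{The LADDER Algorithm}
LADDER uses independent stations with capacities
\begin{equation}
\lambda_j=(21/19)^j,\qquad j\in\mathbb Z.
\end{equation}
Each station sees the whole input. When a station is first needed, its state is computed from the past arrivals. Put
\begin{equation}
\rho=\lambda_{j+16}/\lambda_j=(21/19)^{16}<4.96.
\end{equation}
Algorithm~\ref{alg:ladder} treats each PEV $i$ in four steps.

\textit{Step 1:} Let $j_i$ be the largest $j$ with $\lambda_{j+15}\le D_i/(400(d_i-r_i))$. Form $16$ \emph{chains} of stations, starting at indices $j_i,\dots,j_i+15$ and advancing by $16$. Each chain ends at its first station that admits all of $D_i$. Such a station exists, because every station with $\lambda\ge\sum_{l\le i}U_l$ does so.

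\textit{Step 2:} Along one chain, let the stations admit $P_{i,1},\dots,P_{i,M}$ and use rates $y_{i,1},\dots,y_{i,M}$. Put $Q_0=0$ and $Q_m=\max\{Q_{m-1},P_{i,m}\}$, so that $Q_M=D_i$. The \emph{quota} of the $m$th station is $Q_m-Q_{m-1}$.

\textit{Step 3:} From the $m$th station, draw the rate
\begin{equation}\label{eq:draw}
z_{i,m}(t)=\Big(y_{i,m}(t)-\sum_{l<m}z_{i,l}(t)\Big)^+
\end{equation}
until its quota is reached. Afterwards, set $z_{i,m}=0$.

\textit{Step 4:} Charge PEV $i$ at the average of $\sum_m z_{i,m}(t)$ over its $16$ chains.

\begin{algorithm}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$K$, and $(d_i,D_i,U_i)$ at time $r_i$}
\Output{charging rates $x_i(t)$}
\While{a PEV arrives, a station in use changes its rates, or a quota is reached}{
For each new PEV, form its chains and quotas.\\
Update the rates of the stations in use.\\
Compute the drawn rates by (\ref{eq:draw}).\\
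Set $x_i$ to the average of $\sum_m z_{i,m}$ over the chains of PEV $i$.
}
\caption{LADDER}\label{alg:ladder}
\end{algorithm}

\begin{lemma}\label{lem:feasible}
LADDER is feasible with boost $K$ on every input.
\end{lemma}

\emph{Proof:} Fix a chain. By (\ref{eq:draw}) and induction,
\[
\sum_{l\le m}z_{i,l}\le\max_{l\le m}y_{i,l}\le KU_i.
\]
Suppose that the first $m-1$ quotas are met. The right side of (\ref{eq:draw}) then has integral at least $(P_{i,m}-Q_{m-1})^+=Q_m-Q_{m-1}$ over $[r_i,d_i]$. So the $m$th quota is met as well. Each chain therefore delivers exactly $D_i$, and so does their average. \hfill$\blacksquare$

\subsection{Derivation of Competitive Ratio}
We first bound the cost in terms of rejected energy. We then bound the rejected energy in each of the three settings.

\begin{lemma}\label{lem:transfer}
Let $\gamma:[0,1]\to(0,\infty)$ be continuous, with $\Gamma=\int_0^1\mathrm{d}v/\gamma(v)\ge1$. Suppose that
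\begin{equation}\label{eq:curve}
J(\lambda)\le\int_0^1E\big(\gamma(v)\lambda\big)\dd v\quad\text{for all }\lambda>0.
\end{equation}
Then the cost of LADDER is at most $1.55\,\Gamma\,\Psi^*$.
\end{lemma}

\emph{Proof:} Let $Z_j(t)\le\lambda_j$ be the total rate drawn from station $j$. Then $s=\frac1{16}\sum_jZ_j$. Since $\lambda_j+2\sum_{l<j}\lambda_l=20\lambda_j$,
\begin{equation}\label{eq:stack}
s^2=\frac1{256}\sum_jZ_j\Big(Z_j+2\sum_{l<j}Z_l\Big)\le\frac5{64}\sum_j\lambda_jZ_j.
\end{equation}
Consider a chain of PEV $i$ with capacities $\mu_1,\dots,\mu_M$. Summation by parts gives
\begin{align*}
&\sum_m\mu_m(Q_m-Q_{m-1})\\
&\qquad=\mu_1D_i+(\rho-1)\sum_{m<M}\mu_m(D_i-Q_m).
\end{align*}
Here $\mu_1\le D_i/(400(d_i-r_i))$, and $D_i-Q_m$ is at most the amount rejected by the $m$th station. Each station lies in at most one chain of PEV $i$. Summing over chains and PEVs and using (\ref{eq:layers}), we get
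\begin{equation}\label{eq:parts}
\sum_j\lambda_j\int Z_j\le\frac{S^*}{25}+(\rho-1)\sum_j\lambda_jJ(\lambda_j).
\end{equation}

The intervals $[0.95\lambda_j,1.05\lambda_j]$ tile $(0,\infty)$ and have midpoints $\lambda_j$. By convexity of $E$, for every constant $g>0$,
\[
\sum_j\frac{\lambda_j}{10}E(g\lambda_j)\le\int_0^\infty E(g\lambda)\dd\lambda=\frac{S^*}{2g}.
\]
Thus (\ref{eq:curve}) gives $\sum_j\lambda_jJ(\lambda_j)\le5\Gamma S^*$. By (\ref{eq:stack}) and (\ref{eq:parts}),
\[
\int s^2\le\frac5{64}\big(0.04+19.8\,\Gamma\big)S^*\le1.55\,\Gamma S^*.
\]
Lemma~\ref{lem:offline} completes the proof. \hfill$\blacksquare$

\begin{lemma}\label{lem:common}
Let $K=1$. If all flexible PEVs have the same departure time, then $J(\lambda)\le E(\lambda)$.
\end{lemma}

\emph{Proof:} Let $\B$ be the union of the locks. For a flexible PEV $i$, consider its own lock, if it has one, and every lock $[t,e]$ at some time of which it is $e$-active. If there is any such lock, call $i$ \emph{marked}, and let $[t_i,e_i]$ be one with the largest right end. Then $e_i\ge\sigma_i(r_i)$. Also, $i$ is $e_i$-active throughout $[r_i,e_i]\setminus\B$, because these times precede $t_i$.

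Let $\A$ consist of $\B$ and all times at which some marked PEV $i$ is $e_i$-active with $y_i<U_i$. The station runs at total rate $\lambda$ on $\A$. We claim that a flexible PEV $j$ served at a time $t\in\A$ is marked and $e_j$-active at $t$.

\textit{Case 1:} The time $t$ lies in a lock with right end $e$. Then $j$ is $e$-active, so it is marked and $e_j\ge e$.

\textit{Case 2:} We have $t\notin\B$. Some marked PEV $i$ is $e_i$-active with $y_i<U_i$, so $\sigma_j(t)\le\sigma_i(t)$. Moreover, $t<t_i$, and $i$ is still $e_i$-active at $t_i$. The service rule preserves the order of latest start times, and $d_i=d_j$. Hence $j$ is also $e_i$-active at $t_i$, so it is marked and $e_j\ge e_i$.

This proves the claim. We now show that every PEV satisfies
\begin{equation}\label{eq:each}
J_i+\int_\A y_i\le\int_\A x_i^*.
\end{equation}
For an unmarked flexible PEV, the left side is zero. For a marked PEV, $y_i^{e_i}=y_i$ on $\A$, and $y_i^{e_i}=U_i\ge x_i^*$ on $[r_i,e_i]\setminus\A$. So (\ref{eq:each}) follows from (\ref{eq:forced}).

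A rigid PEV with $J_i=0$ has $y_i=x_i^*$. A rigid PEV with lock $[r_i,e]$ has $\sigma_i(e)\le e$, so it receives its full rate from $e$ to $d_i$ if $e<d_i$. In both cases $y_i=x_i^*$ outside $\B$, and (\ref{eq:each}) holds with equality.

Summing (\ref{eq:each}) gives $J(\lambda)\le\int_\A(s^*-\lambda)\le E(\lambda)$. \hfill$\blacksquare$

With different departure times, a PEV may fall behind the offline schedule and carry its backlog into a later lock. The next two lemmas bound this backlog.

\begin{lemma}\label{lem:loose}
Let $K=1$ and $0<\theta<1$. If every flexible PEV is $\theta$-loose, then $J(\lambda)\le E(\gamma_\theta\lambda)$, where
\begin{equation}
\gamma_\theta=\frac{(1-\sqrt\theta)(1+2\sqrt\theta)}{1+\sqrt\theta}.
\end{equation}
\end{lemma}

\emph{Proof:} Scale rates and energies so that $\lambda=1$, and put $\omega=1-\theta$. Let $e$ be the last right end of a lock. Choose $t_0\in[0,e]$ to maximize $\int_{t_0}^e(u_e-\omega)$, and put $I=[t_0,e]$. Then
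\begin{equation}\label{eq:prefix}
\int_Iu_e\ge\omega|I|,\qquad\int_r^{t_0}(u_e-\omega)\le0\quad(0\le r\le t_0).
\end{equation}
On any lock ending by time $e$, we have $u_e=1>\omega$. Such a lock therefore lies in $I$ or ends before $t_0$. Repeating the construction on the remaining locks covers all locks by disjoint intervals. It suffices to show that the PEVs whose locks lie in one such interval $I$ have total rejection at most $\int_I(s^*-\gamma_\theta)$.

If $r_i\in I$ and $\sigma_i(r_i)\le e$, then (\ref{eq:forced}) gives $J_i+\int_Iy_i^e\le\int_Ix_i^*$. This includes all PEVs whose locks lie in $I$. Any other PEV contributing to $u_e$ on $I$ arrived before $t_0$ and is $e$-active at $t_0$. If it is rigid, then $y_i^e\le x_i^*$. Let $\mathcal C$ be the set of flexible PEVs of this kind. The total rejection is then at most
\begin{equation}\label{eq:carry}
\int_I(s^*-\omega)+\sum_{i\in\mathcal C}\Delta_i,\qquad\Delta_i=\int_I(y_i^e-x_i^*).
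\end{equation}

For $i\in\mathcal C$, put $w_i=\int_{r_i}^{t_0}(U_i-y_i)$. Inequality (\ref{eq:forced}) gives $\Delta_i\le w_i$. By looseness, we also have
\[
\int y_i^e\le D_i-U_i(d_i-e)^+\le\theta U_i(e-r_i).
\]
Subtracting the energy delivered before $t_0$ gives $\Delta_i\le w_i-\omega U_i(t_0-h-r_i)$, where $h=\theta|I|/\omega$. Hence
\[
\Delta_i\le w_i-\omega U_i(t_0-h-r_i)^+.
\]
For $t<t_0$, let $R(t)$ and $W(t)$ be the sums of $U_i$ and of $U_i-y_i(t)$ over the PEVs of $\mathcal C$ that have arrived. Then
\begin{equation}\label{eq:wait}
\sum_{i\in\mathcal C}\Delta_i\le\int_0^{t_0}\big(W-\omega R\,\mathbf 1_{\{t<t_0-h\}}\big).
\end{equation}

The step function $R$ is nondecreasing, and $u_e\ge\min\{1,R\}$. Applying (\ref{eq:prefix}) just before $t_0$ shows that $R\le\omega<1$. If $W>0$, then $u_e=1$. Therefore
\[
W\le\frac{R}{1-R}(u_e-R).
\]
The function $R/(1-R)$ is a nonnegative combination of indicators of intervals $[r,t_0)$. By (\ref{eq:prefix}),
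\[
\int_0^{t_0}W\le\int_0^{t_0}\frac{R(\omega-R)}{1-R}.
\]
The last integrand is at most $\omega R$. It also equals
\[
1+\theta-(1-R)-\frac{\theta}{1-R}\le(1-\sqrt\theta)^2.
\]
Using the first bound before $t_0-h$ and the second afterwards, we see that (\ref{eq:wait}) is at most $h(1-\sqrt\theta)^2=(\omega-\gamma_\theta)|I|$. Substitution in (\ref{eq:carry}) completes the proof. \hfill$\blacksquare$

\begin{lemma}\label{lem:boost}
Let $K>1$ and $\omega_0=1-1/K$, and let $\xi>1$ be the solution of
\begin{equation}\label{eq:xi}
\xi-1-\ln\xi=\frac1{2(K-1)}.
\end{equation}
Then (\ref{eq:curve}) holds on every input with $\gamma(v)=\omega_0\max\{1,\xi\sqrt v\}$.
\end{lemma}

\emph{Proof:} Scale so that $\lambda=1$, and assume that there is a lock. A \emph{cover} is a family of intervals $I_k=[t_k,e_k]\subset[0,\infty)$ with disjoint interiors, such that $e_1<e_2<\cdots$ are right ends of locks and every lock lies in some $I_k$. Define
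\begin{equation}
G(\omega)=\max_{\text{covers}}\ \sum_k\int_{I_k}(u_{e_k}-\omega).
\end{equation}
The maximum exists, since there are finitely many choices of right ends and the left ends range over a compact set. The function $G$ is convex and Lipschitz. Also $G(1)=0$, because $u_e\le1$, with equality for the cover formed by the components of the union of the locks.

Fix $\omega\in[\omega_0,1)$ and a maximizing cover, and let $\A=\bigcup_kI_k$. If $G$ is differentiable at $\omega$, then $G'(\omega)=-|\A|$. For $0\le r<t_k$, we have
\begin{equation}\label{eq:gap}
\int_{[r,t_k]\setminus\A}(u_{e_k}-\omega)\le0.
\end{equation}
Otherwise we could extend $I_k$ back to $r$ and merge it with the earlier intervals that it overlaps. As $u_e$ is nondecreasing in $e$, this would give a better cover.

Say that PEV $i$ \emph{belongs} to $I_k$ if either
\begin{enumerate}
\item $r_i\in I_k$ and $\sigma_i(r_i)\le e_k$, or
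\item $r_i<t_k$ and $i$ is $e_k$-active at $t_k$.
\end{enumerate}
Only these PEVs contribute to $u_{e_k}$ on $I_k$. In the second case, call $i$ \emph{late} for $I_k$ if $\int_{[r_i,t_k]\setminus\A}(U_i-y_i)>0$. Let $\Lambda_k$ be the sum of $U_i$ over the PEVs late for $I_k$. We claim that
\begin{equation}\label{eq:late}
\Lambda_k\le\omega-\omega_0.
\end{equation}

Suppose that $\Lambda_k>0$, and let $i$ be the last of these PEVs to arrive. The set $F=[r_i,t_k]\setminus\A$ has positive measure, and all of them are $e_k$-active on $F$. Thus $u_{e_k}\ge\min\{1,K\Lambda_k\}$ on $F$, and $u_{e_k}=1$ wherever $y_i<KU_i$. It follows that
\[
u_{e_k}\ge1-\frac{y_i}{KU_i}\big(1-\min\{1,K\Lambda_k\}\big)\quad\text{on }F.
\]
The average of $y_i$ over $F$ is less than $U_i$. By (\ref{eq:gap}),
\[
\omega\ge\omega_0+\min\{1/K,\Lambda_k\}.
\]
Since $\omega<1=\omega_0+1/K$, this proves (\ref{eq:late}).

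Next we show that every PEV satisfies
\begin{equation}\label{eq:credit}
J_i+\sum_k\int_{I_k}y_i^{e_k}\le\int_\A x_i^*+\sum_{k:\,i\text{ late for }I_k}U_i|I_k|.
\end{equation}
An interval for which $i$ is late contributes at most $U_i(e_k-\sigma_i(t_k))\le U_i|I_k|$ to the left side. If $J_i>0$, then $i$ belongs to the interval containing its lock and is not late for it. So (\ref{eq:credit}) holds if $i$ is late for every interval to which it belongs.

Otherwise, let $I_l$ be the last interval to which $i$ belongs without being late. On $[r_i,e_l]\setminus\A$, the integral of $y_i^{e_l}$ is at least that of $U_i$, and hence at least that of $x_i^*$. Subtracting from (\ref{eq:forced}) gives
\[
J_i+\int_\A y_i^{e_l}\le\int_\A x_i^*.
\]
This accounts for $J_i$ and all $k\le l$. Any later contribution comes from an interval for which $i$ is late, so (\ref{eq:credit}) follows.

Summing (\ref{eq:credit}) over $i$ and using (\ref{eq:late}), we obtain, for every $g>0$,
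\begin{equation}\label{eq:ode}
J(1)+G(\omega)\le\int_\A(s^*-\omega_0)\le E(g)+(g-\omega_0)|\A|.
\end{equation}

It remains to combine these inequalities. Define
\[
\omega(v)=\omega_0+\int_0^v\frac{\gamma(w)-\omega_0}{w}\dd w.
\]
This function equals $\omega_0$ on $[0,\xi^{-2}]$, and is smooth with positive derivative on $(\xi^{-2},1]$. By (\ref{eq:xi}),
\[
\omega(1)=\omega_0+2\omega_0(\xi-1-\ln\xi)=1.
\]
Apply (\ref{eq:ode}) with $\omega=\omega(v)$ and $g=\gamma(v)$. Since $\gamma(v)-\omega_0=v\omega'(v)$, we get, for almost every $v\in(0,1)$,
\[
J(1)+\frac{\mathrm d}{\mathrm dv}\big[v\,G(\omega(v))\big]\le E(\gamma(v)).
\]
The function in brackets is Lipschitz and vanishes at $v=0$ and $v=1$. Integrating over $v$ proves (\ref{eq:curve}). \hfill$\blacksquare$

We can now state the main result.

\begin{theorem}\label{thm:main}
LADDER is feasible with boost $K$ on every input, and it has the following competitive ratios.

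(i) If $K=1$ and all flexible PEVs have the same departure time, it is $1.55$-competitive.

(ii) If $K=1$ and all flexible PEVs are $\theta$-loose, where $0<\theta<1$, its ratio is at most
\[
1.55\cdot\frac{1+\sqrt\theta}{(1-\sqrt\theta)(1+2\sqrt\theta)}.
\]

(iii) If $K>1$ and $\xi$ is given by (\ref{eq:xi}), its ratio on all inputs is at most
\[
1.55\cdot\frac{K}{K-1}\cdot\frac{2\xi-1}{\xi^2}.
\]
\end{theorem}

\emph{Proof:} Feasibility is Lemma~\ref{lem:feasible}. Parts (i) and (ii) follow from Lemmas~\ref{lem:common} and~\ref{lem:loose}, by applying Lemma~\ref{lem:transfer} to the constant functions $1$ and $\gamma_\theta<1$. For (iii), the function of Lemma~\ref{lem:boost} has
\[
\Gamma=\frac1{\omega_0}\Big(\frac1{\xi^2}+\frac2\xi\Big(1-\frac1\xi\Big)\Big)=\frac{2\xi-1}{\omega_0\xi^2}.
\]
Moreover, $\int_0^1\gamma(v)\dd v\le\omega(1)=1$, so $\Gamma\ge1$ by Jensen's inequality. Lemma~\ref{lem:transfer} applies again. \hfill$\blacksquare$

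\begin{table}
\caption{Guarantees of Theorem~\ref{thm:main}}\label{tab:ratios}
\centering
\begin{tabular}{lcc}
\toprule
Flexible PEVs & Boost $K$ & Ratio at most\\
\midrule
common departure & $1$ & $1.55$\\
$1/9$-loose & $1$ & $1.86$\\
$1/4$-loose & $1$ & $2.325$\\
arbitrary & $1.6$ & $2.37$\\
arbitrary & $2$ & $2.08$\\
arbitrary & $3$ & $1.82$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:ratios} lists some values. The last three use $\xi>2.89$, $\xi>2.35$ and $\xi>1.88$, respectively, and the fact that $(2\xi-1)/\xi^2$ decreases for $\xi>1$. Parts (i) and (ii) concern the same algorithm, which need not know $\theta$ or which assumption holds.

Part (iii) also has a reading without faster chargers. Suppose that some offline optimum uses at most $5/8$ of each rate limit. Running LADDER with limits $5U_i/8$ and $K=1.6$ then respects the true limits and costs at most $2.37\Psi^*$.

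\section{Complexity of LADDER}\label{sec:complexity}
Let $\delta=\min_iD_i/(d_i-r_i)$. Every station in a chain has capacity between $\delta/(400\rho)$ and $\rho\sum_iU_i$. Hence LADDER uses $L=O(1+\log(\sum_iU_i/\delta))$ stations.

Each station has at most $3N$ events. The expression in (\ref{eq:admit}) is piecewise linear in $e$ with $O(N)$ breakpoints, so an event takes $O(N\log N)$ arithmetic operations. There are $O(NL)$ quotas, and recomputing all drawn rates takes $O(NL)$ operations. The whole schedule is therefore computed in $O(N^2L\log N+N^2L^2)$ operations, without solving a convex program.

\section{Comparison with ORCHARD}\label{sec:orchard}
At each arrival or completion, ORCHARD computes the current OA rates $\bar x_i$, which are optimal if no further PEV arrives. Unless the rate limits bind, it adds a surplus $(q-1)\sum_i\bar x_i$ and divides it in proportion to $U_i-\bar x_i$ \cite[Algorithm~1]{tang}. A PEV with a distant departure can absorb almost all of this surplus.

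\begin{theorem}\label{thm:orchard}
For every $q\ge1$ and $0<\theta<1$, the competitive ratio of ORCHARD on $\theta$-loose inputs is at least $4q^2$. The same holds if ORCHARD may use the limits $KU_i$ for a fixed $K\ge1$.
\end{theorem}

\emph{Proof:} Fix $0<\beta<1$ and an integer $n\ge1$. For $j=0,\dots,n$, a \emph{short} PEV arrives at $1-\beta^{2j}$, departs at $1$, and has demand $(1-\beta)\beta^j$ and limit $V$. One \emph{long} PEV arrives at $0$, departs at $1+\tau$, and has demand $q+1$ and limit $V'\ge V$. We take $\tau>2(q+1)/(1-\beta)$.

An offline schedule can charge short PEV $j$ uniformly on $T_j=[1-\beta^{2j},1-\beta^{2j+2}]$, and the long PEV uniformly on $[1,1+\tau]$. Choose $V$ so large that this is feasible and every PEV is $\theta$-loose. Then
\[
S^*\le(n+1)\frac{1-\beta}{1+\beta}+\frac{(q+1)^2}{\tau}.
\]

Now let $V'\to\infty$, so that the short PEVs' share of the surplus tends to zero. OA spreads the residual demand of each short PEV uniformly until time $1$. By induction over the arrivals, the OA rate of short PEV $j$ tends to $(1-\beta)\beta^{-j}$, and no PEV finishes before the end of $T_n$. During this period the OA rate of the long PEV is zero, by the choice of $\tau$.

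The total rate of ORCHARD on $T_j$ therefore tends to $q\beta^{-j}(1-\beta^{j+1})$. In the limit,
\[
\int s^2\ge q^2(1-\beta^2)\sum_{j=0}^n(1-\beta^{j+1})^2.
\]
Letting $\tau\to\infty$ and then $n\to\infty$ gives the ratio $q^2(1+\beta)^2$, which tends to $4q^2$ as $\beta\to1$. Scaling up all demands and limits makes the linear cost, and any additive constant, negligible. Multiplying the online limits by $K$ does not affect the argument. \hfill$\blacksquare$

For the value $q=1.46$ used in \cite{tang}, the lower bound is $8.5264$. The proof of Theorem~1 there replaces each weight $g_k$ by the larger weight $g_0$ in the derivative of a potential function. This step is invalid for the negative terms that arise when the surplus goes to a PEV with a later departure. The speed scaling result of \cite{qoa}, which serves the earliest deadline first, is unaffected.

\section{Conclusions}\label{sec:conclusion}
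We have reduced online PEV charging with quadratic cost to admission control at stations of fixed capacity. The resulting algorithm, LADDER, meets every demand on time. Within the original rate limits, it is $1.55$-competitive when the flexible PEVs share a departure time, and $2.325$-competitive when they are $1/4$-loose. With chargers twice as fast as the benchmark's, it is $2.08$-competitive on all inputs. We have also shown that ORCHARD is not $2.39$-competitive. This paper does not settle whether a ratio below $2.39$ is possible for all inputs with constant rate limits and no boost.

\end{document}
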